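# The Price of Private Types in Bayesian Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommendation system must persuade its users to explore, usually without knowing their tastes. We study this problem in the Bayesian Exploration model with private types, where the principal recommends a menu and receives anonymous feedback. For arbitrary priors, under a mild regularity condition, we characterize exactly what can be explored. Privacy matters only through types that can never be persuaded to leave their default action. If there are no such types, everything that is explorable with public types is explorable with private types. We attain the resulting benchmark with an exactly incentive-compatible policy and regret $\tilde O(\sqrt T)$. When persuasion is strict, the regret is polynomial in the number of types and polylogarithmic in the inverse of the persuasion margin. For every instance with finitely many states and deterministic rewards, we obtain regret $\mathrm{poly}(\text{size})\cdot\log T$. The previous policy for that case was approximately incentive-compatible, and its exploration time was exponential in the number of types.

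## 1 Introduction

A recommendation system learns about an option only when someone tries it, and a user tries an option only when it looks best to her. The system can still induce exploration without payments, because it has seen the earlier feedback and the user has not. *Bayesian Exploration* [KMP14, MSS20, MSSW22] is the standard model of this situation. A principal commits to a recommendation policy, which must be *Bayesian incentive-compatible* (BIC): every agent must be willing to follow it.

Users differ in taste, and the system often cannot see how. Immorlica, Mao, Slivkins and Wu [IMSW19] model this by *private types*. The principal recommends a *menu*, which lists one of $K$ actions for each of $N$ types. This makes both learning and persuasion harder. A reward can no longer be attributed to a type, and one message has to convince all types at once.

An example in [IMSW19] shows that privacy can block exploration, and that adding a type can hurt. For finitely many states and deterministic rewards, that paper gives an approximately BIC policy with regret $C\log T$. Its exploration takes $K^N$ phases, as many as there are menus. Two basic questions remain. What exactly does privacy prevent the principal from learning? And is the exponential cost necessary?

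**Our scope.** We answer both questions. We allow arbitrary correlated priors, infinitely many states and stochastic rewards. All our policies are exactly BIC. They use no payments, no type reports and no initial data.

**Explorability.** Call a type *moved* once it can be persuaded to take some action other than its prior favorite, the *default*. Imagine a principal who persuades each type separately and sees type-labelled feedback from all moved types, including their feedback on the default. Only the feedback of the unmoved types is pooled. We prove that the real principal can explore exactly the same type-action pairs as this imaginary one (Theorem 5.1). Thus menus disappear from the description of the explorable set. The result holds for every prior if, for example, rewards are Bernoulli with means bounded away from 0 and 1. It also holds for deterministic rewards in the absence of ties.

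**Regret.** Suppose the pairs can be reached one at a time by single-round persuasion, each step using $n$ samples and giving the agent an expected advantage of $\gamma$. Then our regret is $\tilde O(\sqrt T)$ times a polynomial in $n$, $N$, $K$, $\log(1/\gamma)$ and the parameters of the reward noise (Theorem 5.1). The logarithm is important. With anonymous feedback, the evidence that moves the first type can have probability exponentially small in $N$.

For the finite model of [IMSW19] we need no regularity condition. Every instance has a BIC policy with regret $C\log T$ against the benchmark of that paper, where $C$ is *polynomial* in the size of the instance (Theorem 6.1).

**Comparative statics.** If every type can be moved, private and public types have the same explorable set. Adding types can shrink the explorable set only if some new type can never be moved. For independent priors with a standard non-dominance property and distinct prior means, the principal competes with the best action for every type at polynomial cost.

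**Our techniques.** The first idea is a *pivot*. Slide the agents' belief from one at which type $\theta$ takes action $a$ to one at which it does not. Somewhere on the way, two menus that differ only at $\theta$ are both optimal. The difference of their outcome distributions isolates the rewards of type $\theta$. With pivots we reproduce type-labelled data, though only on an exponentially unlikely event.

The second idea is *amplification* (Theorem 4.1). Whatever reward the principal can earn on a state-independent event of probability $2^{-L}$, she can nearly earn unconditionally after a number of rounds polynomial in $L$. We do not try to sample every action, which can be very slow. Instead we maximize a penalized value over sets of actions. The optimality conditions of this problem are exactly the incentive constraints needed to keep sampling the chosen set.

**Discussion.** We keep the usual assumptions of a common prior, commitment, a known type distribution, and obedience in case of indifference. Our bounds concern regret, and we do not claim that the policies are computationally efficient. The polynomial exponents are not optimized. The characterization does not cover instances that have both ties and state-dependent reward supports, although Theorem 6.1 covers the finite deterministic ones.

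**Related work.** The closest work is [IMSW19]. It and [MSSW22] describe explorability by iterating a single-round persuasion game [KG11], and we follow this approach. With private types, [KSG24] study the incentive properties of posterior sampling given sufficiently diverse warm-up data, and [LS22] study participation in randomized trials. Neither characterizes what anonymous feedback lets the principal explore. Other informational assumptions are relaxed in [CCS26, RBR26].

For identical agents, polynomial bounds on exploration time are known under assumptions on the prior or the action set [SS23, Sel23, ScS25]. Growing an exploration probability geometrically from a tiny start is central to [SS23, ScS25]. We use this idea, but preserve a value rather than a set of actions.

Several other ingredients are borrowed. Hiding a sure recommendation at a random position comes from [MSS20, MSSW22]. Identifying rewards from the agents who switch is the complier argument of [IA94], brought to incentivized exploration by [NSSW21]. Our emulation step is an approximate Bernoulli factory [NP05], and our accuracy schedule is successive elimination [EMM06].

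## 2 Model and Preliminaries

There are $N$ types $\theta$, $K\ge2$ actions $a$, and a finite set $R\subset[0,1]$ of reward values. A state $\omega$ is drawn once, from a prior on an arbitrary measurable space. An agent of type $\theta$ who takes action $a$ receives a fresh reward from a distribution $\nu_{\theta,a}(\cdot\mid\omega)$ on $R$, with mean $\mu_{\theta,a}=\mu_{\theta,a}(\omega)$.

In each round $t$ the principal recommends a menu $m_t$. This is a map from types to actions, which we also view as a set of type-action pairs. A new agent arrives, whose type is $\theta$ with probability $p_\theta>0$, independently of everything else. She knows the primitives, the policy, $t$, her type and $m_t$. As in [IMSW19, Section 5], the principal observes only the *outcome*, that is, the action and the reward. If menu $m$ is followed, the outcome has distribution
$$D_m(a,r\mid\omega)=\sum_{\theta:\,m(\theta)=a}p_\theta\,\nu_{\theta,a}(r\mid\omega).$$
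A *sample* of $m$ is a fresh draw from this distribution. The *regret* against a benchmark $V$ is $TV$ minus the expected total reward in $T$ rounds. The notation $\tilde O$ hides polylogarithmic factors.

**Bayesian incentive-compatibility.** A *weight* is a bounded random variable $\psi\ge0$. Action $a$ is *optimal for $\theta$ under $\psi$* if
$$\mathbb E[\psi\cdot(\mu_{\theta,a}-\mu_{\theta,b})]\ge0\qquad\text{for all }b\ne a.\tag{1}$$
A menu is optimal under $\psi$ if all its entries are. A policy is *BIC* if, when agents comply, every menu $m$ is optimal under $\mathbf 1\{m_t=m\}$ for every $t$. We fix a *default* menu $m_0$ that is optimal under $\psi=1$.

A *signal* is a finite-valued random variable observed by the principal. Its *value* is
$$\mathrm{Val}(G)=\sum_\theta p_\theta\,\mathbb E\big[\max_a\mathbb E[\mu_{\theta,a}\mid G]\big].$$
A *lottery* is an event that the principal observes and that is independent of the state. We write $\mathrm{Val}(G\mid X)$ for the value computed conditionally on a lottery $X$.

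Summing the inequalities (1) gives two facts that we use throughout. If a round is BIC conditionally on each value of a signal $G$, then it is BIC, and its expected reward is at least $\mathrm{Val}(G)$.

**Explorability and benchmarks.** Let $E\supseteq m_0$ be a set of pairs. Type $\theta$ is *moved* in $E$ if $E$ contains a pair $(\theta,a)$ with $a\ne m_0(\theta)$. The set $E$ has two kinds of *sources*:

- Each pair $(\theta,a)\in E$ with $\theta$ moved is a source. A draw from it is a reward from $\nu_{\theta,a}$.
- If some types are unmoved, the *pool* is a source. A draw from it is the outcome of an agent who takes her default action, conditioned on her type being unmoved.

Let $S_n(E)$ consist of $n$ draws from each source, independent given the state. If $E\subseteq E'$, then $S_n(E)$ can be simulated from $S_n(E')$, because the pool of $E$ is a known mixture of sources of $E'$.

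**Definition 2.1.** The set $E$ *$n$-opens* the pair $(\theta,a)$ if $a$ is optimal for $\theta$ under some weight $\varphi(S_n(E))\in[0,1]$ with positive mean. It does so with *margin* $\gamma$ if all the expectations in (1) are at least $\gamma$.

The *closure* $E^*$ is obtained from $m_0$ by repeatedly adding a pair that the current set $n$-opens for some $n$, until no such pair remains.

An *$(n,\gamma)$-certificate* for $E$, where $\gamma>0$, is an ordering of $E\setminus m_0$ in which each pair is $n$-opened with margin $\gamma$ by $m_0$ and the preceding pairs.

By the simulation property, $E^*$ does not depend on the order of additions. It has a certificate unless there is a *tie*, meaning a pair that some set opens only with margin zero. The benchmark for a set $E$ is
$$\mathrm{OPT}(E)=\sum_\theta p_\theta\,\mathbb E\Big[\max_{a:(\theta,a)\in E}\mu_{\theta,a}\Big].$$

An instance is *$\eta$-separated* if every number $p_\theta\nu_{\theta,a}(r\mid\omega)$ is either 0 or at least $\eta$. It has *fixed supports* if the support of each $\nu_{\theta,a}$ does not depend on $\omega$. It is *regular* if it is $\eta$-separated for some $\eta>0$, and either it has fixed supports or $E^*$ has a certificate. Bernoulli rewards with means bounded away from 0 and 1 give a regular instance for every prior.

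## 3 Comparative Statics

We first show that the closure limits every BIC policy. Theorem 5.1 supplies the converse, so $E^*$ is the explorable set of every regular instance.

**Lemma 3.1.** Fix a BIC policy. Let $E_t$ consist of $m_0$ and all pairs recommended with positive probability before round $t$. Then $E_t$ $t$-opens every pair recommended with positive probability in round $t$. Hence all recommended menus lie in $E^*$ almost surely.

*Proof.* Simulate the first $t-1$ rounds from $S_t(E_t)$. In each round draw a type. If it is moved, use the next unused draw from its recommended pair. Otherwise use the next unused draw from the pool. This reproduces the joint law of the state and the history. Let $\varphi(S_t(E_t))$ be the probability that the simulated policy then recommends $m$. By BIC, $m$ is optimal under this weight. ∎

In particular, the parameter $n$ measures a real delay. The pairs reached within $n$ rounds can always be $n$-opened one after another.

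**Explorability and the model choice.** With *public types*, the principal sees the type and then recommends an action. BIC requires each action $a$ to be optimal for $\theta$ under the indicator that agent $t$ has type $\theta$ and is recommended $a$.

**Claim 3.2.** Suppose that no two types unmoved in $E^*$ have the same default action. This holds, in particular, if all types are moved. Then BIC policies for public types also stay in $E^*$.

*Proof.* A draw from the pool now reveals the type. So the simulation in Lemma 3.1, run from $S_t(E^*)$, reproduces the public-types history as long as the policy has stayed in $E^*$. Therefore $E^*$ opens, and so contains, every pair recommended in the next round. ∎

For a regular instance of this kind, Theorem 5.1 attains the best long-run reward that is possible with public types. In the separating example of [IMSW19], there are two unmoved types with the same default.

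**Explorability and diversity.** Only an unmovable newcomer can do harm.

**Claim 3.3.** Add new types to an instance, keeping the relative frequencies of the old types. If every new type is moved in the new closure $E'$, then $E'$ contains the old closure.

*Proof.* Let $E\subseteq E'$ be a set of old pairs containing the old default menu. The unmoved types of $E'$ are old types that are unmoved in $E$. Hence $S_n(E)$ for the old instance can be simulated from $S_n(E')$ for the new one. So every pair that $E$ opens in the old instance lies in $E'$. Now induct along the construction of the old closure. ∎

**Independent priors.** The following hypothesis is a quantitative form of pairwise non-dominance [SS23].

**Claim 3.4.** Let rewards be Bernoulli, with independent means in $[\alpha,1-\alpha]$, and let all $p_\theta\ge\alpha$. Suppose that for each type the prior means differ by at least $\alpha$, and that
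$$\Pr[\mu_{\theta,a}\le x_\theta]\ge\alpha\quad\text{for all }a,\qquad\text{where }x_\theta=\min_b\mathbb E[\mu_{\theta,b}]-\alpha.$$
Then the set of all pairs has an $(n,\gamma)$-certificate with $n$ and $\log(1/\gamma)$ polynomial in $1/\alpha$.

*Proof.* Note that $N,K\le1/\alpha$. Add each type's actions in decreasing order of prior mean. At a set $E$, let $\varphi$ indicate that all rewards in $S_n(E)$ are zero. This event has probability at least $\alpha^{n(NK+1)}$, and it is independent of the means outside $E$.

Consider a pair in $E$ with type $\theta$ and mean $\mu$, and condition on all other means. The likelihood of the event is proportional to $(c-p\mu)^n$ for some $c\le1$ and $p\ge\alpha$. So the posterior probability that $\mu>x_\theta+\alpha/2$ is at most $(1-\alpha^2/2)^n/\alpha$. For $n=\lceil2\alpha^{-2}\ln(4/\alpha^2)\rceil$ this is at most $\alpha/4$, and the posterior mean is at most $x_\theta+3\alpha/4$. The next action therefore leads all others by $\alpha/4$ on this event. Take $\gamma=\alpha^{n(NK+1)+1}/4$. ∎

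By Theorem 5.1(c), the regret against the best action for every type is then $\mathrm{poly}(1/\alpha)\cdot\tilde O(\sqrt T)$.

## 4 Amplification

The results of this section hold for every instance.

**Theorem 4.1.** Suppose the principal has observed a signal $Z$ and a lottery $X$ with $\Pr[X]\ge2^{-L}$, where $L\ge1$ is an integer. For every $\varepsilon\in(0,1)$ there is a BIC continuation of $\tilde O(N^3K^2L^3/\varepsilon^2)$ rounds that produces a signal $G$ with
$$\mathrm{Val}(G)\ge\mathrm{Val}(Z\mid X)-\varepsilon.$$
If rewards are deterministic, then
$$O\big(N^2K^2L^2\,p_{\min}^{-2}\,\varepsilon^{-1}\log(NKL|R|/\varepsilon)\big)$$
rounds suffice, where $p_{\min}=\min_\theta p_\theta$. In both cases the number of rounds is fixed in advance and does not depend on the prior.

### 4.1 A single round of Bayesian Exploration

**Pivots.** A *probe* for $(\theta,a)$ is a pair of menus $m,m'$ that differ exactly at $\theta$, with $m(\theta)=a$. It satisfies
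$$D_m(a,r\mid\omega)-D_{m'}(a,r\mid\omega)=p_\theta\,\nu_{\theta,a}(r\mid\omega).\tag{2}$$
Write $w_{\theta,a}=p_\theta\mu_{\theta,a}$. By (2), one sample of each menu gives an unbiased estimate of $w_{\theta,a}$ with values in $[-1,1]$.

**Lemma 4.2.** Suppose $a$ is optimal for $\theta$ under $\psi$, and some other action is optimal for $\theta$ under $\psi'$. Then there is a probe for $(\theta,a)$ whose two menus are optimal under a convex combination of $\psi$ and $\psi'$.

*Proof.* Consider the weights $(1-\lambda)\psi+\lambda\psi'$. The set of $\lambda\in[0,1]$ at which $a$ is optimal is closed and nonempty. So is the set at which some $b\ne a$ is optimal. The two sets cover $[0,1]$, so they meet. At a common point, give every other type an optimal action, and give $\theta$ either $a$ or $b$. ∎

**Sampling a menu.** A positive lower bound on a weight lets the principal sample its optimal menus with certainty.

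**Lemma 4.3.** Let $0<\rho<1$, and let $m$ be optimal under a weight $\chi\in[\rho,1]$ that the principal has observed. Then $\lceil1/\rho\rceil$ BIC rounds yield a sample of $m$ that is independent of the past given the state.

*Proof.* Let $M=\lceil1/\rho\rceil$, and choose one of the $M$ rounds uniformly. Mark this round, and mark each other round with probability $(M\chi-1)/(M-1)$. Given the state and everything observed before these rounds, each round is marked with probability $\chi$. Recommend $m$ in marked rounds, and a menu optimal under $1-\chi$ otherwise. Keep only the outcome of the chosen round. ∎

**Choosing what to sample.** Let $X$ be a lottery of probability $1/2$, and let $Z$ be a signal. Fix a type and drop it from the notation. For a nonempty set $A$ of actions and $\rho\in(0,1]$, define
$$V(A)=\mathbb E\Big[\max_{a\in A}\mathbb E[w_a\mid Z,X]\;\Big|\;X\Big],\qquad \Delta_a=\max_b\mathbb E[w_b]-\mathbb E[w_a],$$
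$$\Phi(A)=V(A)-\rho\sum_{a\in A}\Delta_a.$$

**Lemma 4.4.** Let $A^*$ maximize $\Phi$.

(a) Every $a\in A^*$ is optimal under a weight in $[\rho/3,1]$ that is determined by $X$ and $Z$.

(b) For every nonempty set $C$ of actions,
$$V(A^*)\ge V(C)-\rho K\,\mathbb E\big[\max_{a\in C}w_a-\min_{a\in C}w_a\big].$$

*Proof.* (a) Let $\sigma(Z)\in A^*$ attain the maximum in $V(A^*)$. For $b\ne a$ put $A'=(A^*\setminus\{a\})\cup\{b\}$. Playing $b$ whenever $\sigma=a$ shows that
$$V(A')\ge V(A^*)-\mathbb E[\mathbf 1\{\sigma=a\}(w_a-w_b)\mid X].$$
The penalty increases by at most $\rho(\Delta_b-\Delta_a)=\rho\,\mathbb E[w_a-w_b]$. This is true also when $b\in A^*$, since $\Delta_b\ge0$. Therefore $\Phi(A')\le\Phi(A^*)$ implies
$$\mathbb E\big[(2\cdot\mathbf 1_X\mathbf 1\{\sigma=a\}+\rho)(w_a-w_b)\big]\ge0.$$
Divide this weight by 3.

(b) Let $b$ have $\Delta_b=0$. Since $X$ is independent of the state, $V(C)\le\mathbb E[\max_{a\in C}w_a]$. If $\mathbb E[w_b]\ge\mathbb E[\max_{a\in C}w_a]$, then $V(A^*)\ge\Phi(\{b\})\ge V(C)$. Otherwise $\Delta_a\le\mathbb E[\max_{c\in C}w_c-w_a]$ for every $a\in C$, and the claim follows from $V(A^*)\ge\Phi(C)$. ∎

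### 4.2 Doubling

**Lemma 4.5.** Theorem 4.1 holds when $\Pr[X]=1/2$ and $L=1$.

*Proof.* Let $J\ge1$ be the least integer with $N(6J+3)2^{-J}\le\varepsilon$. Put
$$\kappa=2^{-J},\qquad\delta_j=2^{-j},\qquad\rho_j=\frac{\kappa}{K\delta_j}.$$

The policy runs levels $j=0,\dots,J-1$. Before level $j$ it has a signal $G_j$. For each type, $G_j$ determines a nonempty set $A_j$ of actions and estimates $\hat w_a$ for $a\in A_j$. Let $F_j$ be the event that $|A_j|\ge2$ and one of these estimates errs by more than $\delta_j$. We maintain two invariants: $\Pr[F_j]\le\kappa$ for each type, and $X$ is independent of $(\omega,G_j)$. Initially $G_0$ is constant, $A_0$ contains all actions, and all estimates are zero.

*Level $j$.* Work conditionally on the value $g$ of $G_j$. Then $X$ is still a lottery of probability $1/2$. For each type, let $A_{j+1}$ be the set given by Lemma 4.4 with $\rho=\rho_j$. If it is a singleton, set its estimate to zero.

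Otherwise, Lemmas 4.4(a) and 4.2 give a probe for every $a\in A_{j+1}$, whose menus are optimal under a weight in $[\rho_j/3,1]$. Use Lemma 4.3 to take $\lceil2\delta_{j+1}^{-2}\ln(2K/\kappa)\rceil$ samples of each such menu, and form new estimates by (2). Hoeffding's inequality gives $\Pr[F_{j+1}]\le\kappa$.

Let $G_{j+1}$ consist of $G_j$ and these samples. The sampled menus depend only on $g$, so $X$ is independent of $(\omega,G_{j+1})$. Pad the level to a fixed length with a menu that is optimal given $g$. The level is BIC and takes $O(NK^2\,2^j\kappa^{-1}\ln(K/\kappa))$ rounds. Since $1/\kappa=\tilde O(N/\varepsilon)$, the total is $\tilde O(N^3K^2/\varepsilon^2)$.

*The value.* Fix a type. Let $V_g$ be the function $V$ computed conditionally on $G_j=g$. Let $C$ consist of the actions in $A_j$ whose estimate is within $2\delta_j$ of the largest estimate. Outside $F_j$, every action in $A_j\setminus C$ is worse than the action with the largest estimate. So
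$$V_g(C)\ge V_g(A_j)-\Pr[F_j\mid g].$$
Outside $F_j$, the numbers $w_a$ for $a\in C$ also lie within $4\delta_j$ of each other. Since $\rho_jK\le1$, Lemma 4.4(b) gives
$$V_g(A_{j+1})\ge V_g(A_j)-4\kappa-2\Pr[F_j\mid g].$$
Define
$$v_j=\mathbb E\Big[\max_{a\in A_j}\mathbb E[w_a\mid Z,G_j,X]\;\Big|\;X\Big].$$
Average the previous inequality over $g$, and use that $G_{j+1}$ refines $G_j$. This gives $v_{j+1}\ge v_j-6\kappa$.

At the end, choose the action in $A_J$ with the largest estimate. Its expected $w$ is at least
$$\mathbb E\big[\max_{a\in A_J}w_a\big]-3\kappa\ \ge\ v_J-3\kappa\ \ge\ v_0-(6J+3)\kappa.$$
The first inequality uses that $X$ is independent of $(\omega,G_J)$. The numbers $v_0$ sum over types to $\mathrm{Val}(Z\mid X)$, so $G=G_J$ has the required value.

*Deterministic rewards.* Run a single level, with $\kappa=\varepsilon/(2N)$ and $\rho=\kappa/K$. By Lemma 4.4(b) with $C$ the set of all actions, each type loses at most $\kappa$. Every difference in (2) is either 0 or $p_\theta$. So $O(p_{\min}^{-2}\log(K|R|/\kappa))$ samples per menu identify all of a type's rewards in $A_1$, except with probability $\kappa$. Each type loses at most $2\kappa$ in total. There are at most $2NK$ menus, and each sample takes $\lceil3K/\kappa\rceil$ rounds. ∎

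*Proof of Theorem 4.1.* Using fresh coins, thin $X$ to a lottery $X_L$ of probability $2^{-L}$. Then enlarge it to lotteries $X_L\subset\dots\subset X_0$ with $\Pr[X_i]=2^{-i}$. For $i=L,\dots,1$, apply Lemma 4.5 conditionally on $X_{i-1}$, with lottery $X_i$, the current signal, and accuracy $\varepsilon/L$. Outside $X_{i-1}$ recommend $m_0$. Each of the $L$ steps loses at most $\varepsilon/L$. ∎

### 4.3 Main Recommendation Policy

An *$\varepsilon$-seed* for a benchmark $V\le1$ is a BIC policy of fixed length that produces a lottery $X$ and a signal $Z$ with $\mathrm{Val}(Z\mid X)\ge V-\varepsilon$. It has *depth* $L$ if $\Pr[X]\ge2^{-L}$.

Given seeds of every accuracy, the main policy starts with a constant signal $H_0$ and proceeds in epochs $k=1,2,\dots$

1. Take a $2^{-k-1}$-seed, of length $\tau_k$ and depth $L_k$. Toss a coin that shows heads with probability $2^{-k}$.
2. On heads, run the seed from scratch, ignoring the past. On tails, recommend a menu optimal given $H_{k-1}$ for $\tau_k$ rounds.
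3. Let $X$ be the event that heads and the seed's lottery both occur. Conditionally on $H_{k-1}$, apply Theorem 4.1 to $X$ and the seed's signal, with $L=L_k+k$ and $\varepsilon=2^{-k-1}$. Append its output to $H_{k-1}$ to form $H_k$.

**Lemma 4.6.** The main policy is BIC, and $\mathrm{Val}(H_k)\ge V-2^{-k}$. Every round of epoch $k$ has expected reward at least $V-3\cdot2^{-k}$.

*Proof.* Given the state, the run of the seed is independent of $H_{k-1}$. So $X$ is independent of $(\omega,H_{k-1})$, and Theorem 4.1 applies in step 3. Averaging its guarantee over $H_{k-1}$ gives
$$\mathrm{Val}(H_k)\ge\mathrm{Val}((Z,H_{k-1})\mid X)-2^{-k-1}\ge V-2^{-k}.$$
This bound is trivial for $k=0$. Step 3 and the tails branch are BIC conditionally on $H_{k-1}$, so they earn at least $V-2\cdot2^{-k}$ per round. The heads branch is BIC and has probability $2^{-k}$. ∎

## 5 Arbitrary Priors

We now state the main result.

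**Theorem 5.1.** Consider Bayesian Exploration with private types and an arbitrary prior.

(a) Every BIC policy almost surely stays in $E^*$. Its expected reward in each round is at most $\mathrm{OPT}(E^*)$.

(b) If the instance is regular, some BIC policy recommends every pair of $E^*$ with positive probability in every state. Moreover, some BIC policy has regret $\tilde O(\sqrt T)$ against $\mathrm{OPT}(E^*)$, with constants that depend on the instance.

(c) Suppose the instance is $\eta$-separated and a set $E$ has an $(n,\gamma)$-certificate. Let $L=\lceil NK\log_2(4/\gamma)\rceil$. Then there is a BIC policy whose regret against $\mathrm{OPT}(E)$ is, for all $T$, at most
$$\mathrm{poly}\big(n,N,K,1/\eta,\log|R|,\log(1/\gamma)\big)+\tilde O\big(K(NL)^{3/2}\sqrt T\big).$$
The polynomial and the hidden constants are universal.

Part (a) is Lemma 3.1. For the other parts we construct seeds.

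### 5.1 Emulating labelled feedback

Throughout this subsection the instance is $\eta$-separated. Fix a set $E$, and a probe for each pair of $E$ whose type is moved. Call $m_0$ and the menus of these probes *available*.

**Lemma 5.2.** For every $n$ and $\zeta\in(0,1)$, the principal can generate a signal whose law is within total variation distance $\zeta$ of $S_n(E)$ in every state. She needs $\mathrm{poly}(n,N,K,1/\eta,\log|R|,\log(1/\zeta))$ samples of each available menu.

*Proof.* Let $x=(x_o)$ be the probability vector of one source. It has at most $K|R|$ entries, each of them 0 or at least $\eta$.

Each $x_o$ is a known linear combination of outcome probabilities of available menus. For a pair, divide (2) by $p_\theta$. For the pool, use (2) to subtract the moved types from $D_{m_0}$, and normalize. Since all $p_\theta\ge\eta$, the absolute values of the coefficients sum to at most $2N/\eta$.

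With $s$ samples per menu we therefore get unbiased estimates $\hat x_o$, bounded in absolute value by $2N/\eta$. By Hoeffding's inequality they are all accurate to within $\eta/3$, except with probability at most
$$\beta=2K|R|\exp\big(-s\eta^4/(72N^2)\big).$$
Let $U=\{o:\hat x_o>\eta/2\}$. Define $y$ to be zero outside $U$, and
$$y_o=\hat x_o+\frac{1-\sum_{o'\in U}\hat x_{o'}}{|U|}\qquad\text{for }o\in U.$$
If $y$ is a probability vector, draw from it. Otherwise output a fixed value.

Let $y^*$ be given by the same formula, with the true support of $x$ in place of $U$. In every state, $y^*$ has expectation $x$ and $|y^*_o|\le1+4N/\eta$. When all estimates are accurate, $y=y^*$ and this is a probability vector. So the output equals $o$ with probability within $(2+4N/\eta)\beta$ of $x_o$.

Use separate samples for each of the at most $n(NK+1)$ draws in $S_n(E)$, with $s=O(N^2\eta^{-4}\log(nNK|R|/(\eta\zeta)))$ each time. ∎

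The next lemma restores exact incentives and makes the weight uniformly positive.

**Lemma 5.3.** Suppose $E$ $n$-opens $(\theta,a)$, and either (i) it does so with margin $\gamma>0$, or (ii) supports are fixed. Then $a$ is optimal for $\theta$ under a weight $\psi\in[\rho,1]$, where $0<\rho\le1/4$. This weight is computed from coins and from $s_0$ samples of each available menu, for some finite $s_0$. In case (i) one can take $\rho=\gamma/4$ and $s_0=\mathrm{poly}(n,N,K,1/\eta,\log|R|,\log(1/\gamma))$.

*Proof.* Let $\varphi$ be as in Definition 2.1.

(i) Let $\hat S$ emulate $S_n(E)$ with $\zeta=\gamma/4$, and put $\psi=\max(\varphi(\hat S),\gamma/4)$. The emulation and the maximum each change the expectations in (1) by at most $\gamma/4$.

(ii) Let $f(\omega)=\mathbb E[\varphi(S_n(E))\mid\omega]$. Some value of $S_n(E)$ with $\varphi>0$ has positive probability. As supports are fixed, it has probability at least $\eta^{n(NK+1)}$ in every state. So $f\ge c$ for a constant $c\in(0,1]$.

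Let $g=(\mu_{\theta,a}-\mu_{\theta,b})_b\in\mathbb R^K$. Let $W$ be the linear space of vectors $\mathbb E[hg]$, where $h(\omega)$ ranges over polynomials in the outcome probabilities of available menus. The function $f$ is such a polynomial. So is the expectation, given $\omega$, of any weight computed from coins and finitely many samples. Choose monomials $h_i$ such that the vectors $\mathbb E[h_ig]$ form a basis of $W$. Each $h_i$ equals $\Pr[B_i\mid\omega]$ for an event $B_i$ determined by finitely many samples.

Average $\varphi$ over $q$ independent emulations of accuracy $1/q$. Let $\psi_q$ be the maximum of this average and $c$. Then $\psi_q\to f(\omega)$ in $L^1$ as $q\to\infty$. Thus $\mathbb E[(f-\psi_q)g]$ lies in $W$ and tends to zero. For large $q$ it equals $\sum_iv_i\,\mathbb E[h_ig]$ with $\sum_i|v_i|\le c/2$. Put
$$\psi=\tfrac12\Big(\psi_q+\sum_iv_i\mathbf 1_{B_i}\Big).$$
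Then $\psi\in[c/4,1]$, and $\mathbb E[\psi g]=\tfrac12\mathbb E[fg]$ is nonnegative in every coordinate. ∎

### 5.2 The seed

**Lemma 5.4.** Let the instance be $\eta$-separated. Suppose that $E$ has a certificate, or that supports are fixed and $E=E^*$. Then there are $s_0$ and $\rho$ such that, for every $\varepsilon$, there is an $\varepsilon$-seed for $\mathrm{OPT}(E)$ of length $O(NKs_0+N^3K^2/\varepsilon^2)$ and depth $\lceil NK\log_2(1/\rho)\rceil$. On its lottery, the seed recommends every pair of $E$. With an $(n,\gamma)$-certificate, $s_0$ and $\rho$ are as in Lemma 5.3(i).

*Proof.* Let $e_1,\dots,e_d$ be the non-default pairs of $E$, in an order in which they are opened. We first define probes recursively. Suppose we have them for the set preceding $e_i=(\theta,a)$. Lemma 5.3 gives a weight $\psi_i$ under which $a$ is optimal for $\theta$. Apply Lemma 4.2 to $\psi_i$ and the constant weight 1, in both orders. This gives probes for $(\theta,a)$ and for $(\theta,m_0(\theta))$.

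Let $\rho$ be the smallest lower bound and $s_0$ the largest sample size that occur. Each of the four menus from step $i$ is optimal under a weight $\chi\in[\rho,1]$ determined by $\psi_i$. None of this depends on $\varepsilon$.

Put $s=s_0+\lceil4N^2K/\varepsilon^2\rceil$. The seed first recommends $m_0$ for $s$ rounds. Let $X_0$ be the sure event. At stage $i$, the seed computes $\psi_i$ if $X_{i-1}$ occurred, and tosses a fresh coin with heads probability $\rho$. Let $X_i$ be the event that $X_{i-1}$ occurred and this coin shows heads. For each of the four menus $m$, with weight $\chi$, the seed spends $s$ rounds as follows:

- On $X_i$, recommend $m$.
- On $X_{i-1}\setminus X_i$, recommend $m$ with probability $(\chi-\rho)/(1-\rho)$. Otherwise recommend a menu optimal under $1-\chi$.
- Outside $X_{i-1}$, recommend $m_0$.

Each $X_i$ is a lottery, and on it the menus so far form a fixed sequence. So on $X_{i-1}$ the samples have the law required for $\psi_i$. Given $X_{i-1}$, the state and $\psi_i$, the branches that recommend $m$ have total probability $\chi$. Hence every round is BIC.

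On $X_d$, which has probability $\rho^d$, estimate $w_{\theta,a}$ by (2) for all pairs of $E$ with a moved type. Each estimate has variance at most $1/s$ given the state. So the largest error for a type has expectation at most $\sqrt{K/s}$. Let $Z$ be the menu that gives each moved type the action with the largest estimate, and each unmoved type its default. Then
$$\mathrm{Val}(Z\mid X_d)\ge\mathrm{OPT}(E)-2N\sqrt{K/s}\ge\mathrm{OPT}(E)-\varepsilon.\qquad∎$$

*Proof of Theorem 5.1(b, c).* Lemma 5.4 gives the explorability statement. For the regret, run the main policy with these seeds. Let $L$ be their depth, and put $D=N^3K^2L^3$. By Theorem 4.1, epoch $k$ lasts $O(NKs_0)+\tilde O(D4^k)$ rounds. By Lemma 4.6, each of them has regret at most $3\cdot2^{-k}$.

If $T<D$, the regret is at most $T\le\sqrt{DT}$. Otherwise let $k_0=\lfloor\frac12\log_2(T/D)\rfloor$. The epochs up to $k_0$ contribute $O(NKs_0)+\tilde O(D2^{k_0})$. All later rounds contribute at most $3\cdot2^{-k_0}T$. The total is $O(NKs_0)+\tilde O(\sqrt{DT})$. ∎

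## 6 Finite Instances

We return to the model of [IMSW19]. The state space $\Omega$ is finite, every state has positive probability, and rewards are deterministic. Ties are allowed, so the explorable set may depend on the state. Let $\mathcal M_\omega$ be the set of menus that some BIC policy recommends with positive probability in state $\omega$. The benchmark of [IMSW19] is
$$\mathrm{OPT}_{\rm pri}=\mathbb E\Big[\max_{m\in\mathcal M_\omega}\sum_\theta p_\theta\,\mu_{\theta,m(\theta)}\Big].$$
Assume that the data are rational and that every $p_\theta$ is a multiple of $1/Q$, for an integer $Q$. The *size* $\Lambda$ of the instance is $Q$ plus the bit length of the prior and the reward table.

**Theorem 6.1.** For every such instance and every $T\ge2$, there is a BIC policy with expected total reward at least
$$T\cdot\mathrm{OPT}_{\rm pri}-\mathrm{poly}(\Lambda)\cdot\log T,$$
where the polynomial is universal.

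One cannot replace $Q$ by $\log Q$. Take the two-state example of [IMSW19, Section 3], with type probabilities $\frac12\pm\frac1Q$. The state can now be learned. However, no type leaves its default until the posterior odds have changed by a factor of 2, and each round changes them by a factor of $1+O(1/Q)$. So the regret is $\Omega(\min(Q,T))$.

### 6.1 What the principal can know

A *configuration* is a partition of $\Omega$ into cells, together with a union of cells $U_c\supseteq c$ for each cell $c$. Informally, $U_c$ holds the states that cannot be ruled out when the true state lies in $c$.

A function $f:\Omega\to[0,\infty)$ is *admissible* if it is constant on cells, and $f(c)>0$ implies that $f>0$ on $U_c$. The admissible functions form a convex cone that contains the constants.

Let $f$ be admissible and let $m$ be optimal under $f(\omega)$. *Refining by $(f,m)$* splits each cell $c$ with $f(c)>0$ into subcells $d$ according to the value of $D_m$, and sets
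$$U_d=\{\omega\in U_c:\ \operatorname{supp}D_m(\cdot\mid d)\subseteq\operatorname{supp}D_m(\cdot\mid\omega)\}.$$
Other cells are unchanged. The result is a configuration, because $f>0$ on $U_c$, so all cells in $U_c$ are split by $D_m$.

Start from the single cell $\Omega$, and refine as long as some refinement changes the configuration. Writing $c(\omega)$ for the cell of $\omega$, each step decreases $\sum_\omega(|c(\omega)|+|U_{c(\omega)}|)$. So there are at most $2|\Omega|^2$ steps. Let $V^*$ be the value of a signal that reveals the final cell of the state.

**Lemma 6.2.** Under any BIC policy, the likelihood of every history is admissible for the final configuration. Moreover, $\mathrm{OPT}_{\rm pri}\le V^*$.

*Proof.* We induct on the length of a history $h$ of menus and outcomes. Let $\ell_h(\omega)$ be its likelihood. The probability $x(m\mid h)$ of recommending $m$ next does not depend on the state. The function $f=\sum_hx(m\mid h)\ell_h$ is admissible, and by BIC $m$ is optimal under it. Refining by $(f,m)$ changes nothing. Hence, on each cell $c$ with $f(c)>0$, the distribution $D_m$ is constant, and each of its possible outcomes is possible throughout $U_c$. It follows that every new likelihood $x(m\mid h)\,\ell_h\,D_m(o\mid\cdot)$ is admissible.

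This also shows that every $m\in\mathcal M_\omega$ has constant expected reward on the cell of $\omega$. That reward is at most the best expected reward given the cell. ∎

**Lemma 6.3.** For every $\varepsilon\in(0,1)$ there is an $\varepsilon$-seed for $V^*$ whose length and depth are $\mathrm{poly}(\Lambda,\log(1/\varepsilon))$.

*Proof.* A refinement depends on $f$ only through its support. Consider the requirements that $f$ is constant on cells, is at least 1 on this support and zero elsewhere, and makes $m$ optimal. They form a feasible rational linear system of size $\mathrm{poly}(\Lambda)$. Such a system has a solution of polynomial bit length [Sch86, Chapter 10]. So we may assume that each refinement uses an $f$ whose nonzero values lie in $[1,2^B]$, where $B=\mathrm{poly}(\Lambda)$. Put
$$\zeta=\frac{\varepsilon\,2^{-B}}{4|\Omega|},\qquad s=Q^2\lceil\ln(1/\zeta)\rceil.$$

The seed follows the sequence of refinements. It maintains disjoint observed events $Y_c$, one for each cell. Their likelihoods $\ell_c(\omega)=\Pr[Y_c\mid\omega]$ satisfy the following invariant:

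> $\ell_c$ is constant on cells, positive on $c$, zero outside $U_c$, and at most $\zeta\,\ell_c(c)$ outside $c$.

Initially $Y_\Omega$ is the sure event. Let $y=\min_c\ell_c(c)$.

*Realizing $f$ exactly.* Solve $\sum_cx_c\,\ell_c/\ell_c(c)=f$, with one unknown for each cell in the support of $f$. Both sides vanish outside this support. On the support, the matrix of the system is the identity plus off-diagonal entries in $[0,\zeta]$. So a solution exists, and
$$|x_c-f(c)|\le2|\Omega|\zeta2^B=\varepsilon/2.$$
In particular $x_c\in[\frac12,2^{B+1}]$. Put $\xi=y\,2^{-B-1}$. For each of these cells, accept on $Y_c$ with probability $\xi x_c/\ell_c(c)\le1$. The event $X_f$ of acceptance satisfies $\Pr[X_f\mid\omega]=\xi f(\omega)$.

*One refinement.* For $s$ rounds, recommend $m$ on $X_f$, and a menu optimal under $1-\xi f$ outside $X_f$. These rounds are BIC.

For each new subcell $d\subseteq c$, fix a sequence of $s$ outcomes whose empirical distribution is $D_m(\cdot\mid d)$. One exists because all outcome probabilities are multiples of $1/Q$. Let $Y_d$ be the event that $Y_c\cap X_f$ occurs and this sequence is observed. Then
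$$\frac{\ell_d(\omega)}{\ell_d(d)}=\frac{\ell_c(\omega)}{\ell_c(c)}\exp\Big(-s\,\mathrm{KL}\big(D_m(\cdot\mid d)\,\|\,D_m(\cdot\mid\omega)\big)\Big).$$
This ratio is constant on the new cells and vanishes outside $U_d$. Outside $c$, its first factor is at most $\zeta$. On $c\setminus d$, the two distributions are at total variation distance at least $1/Q$, so its second factor is at most $\zeta$ by Pinsker's inequality. Cells outside the support of $f$ keep their events. Thus the invariant is preserved. Since $\ell_d(d)\ge\frac\xi2Q^{-s}$, the number $y$ falls by a factor of at most $2^{B+2}Q^s$.

*The output.* After the last refinement, realize $f\equiv1$. The resulting event $X$ is a lottery of probability $2^{-\mathrm{poly}(\Lambda,\log(1/\varepsilon))}$. On $X$, let $Z$ be the cell $c$ whose event $Y_c$ occurred. In every state $\omega$,
$$\Pr[Z=c(\omega)\mid X,\omega]=x_{c(\omega)}\ge1-\varepsilon.$$
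Hence $\mathrm{Val}(Z\mid X)\ge V^*-\varepsilon$. The seed takes at most $2|\Omega|^2s$ rounds. ∎

### 6.2 Main Recommendation Policy

*Proof of Theorem 6.1.* By Lemma 6.2 it suffices to bound the regret against $V^*$. Run the policy of Section 4.3, with the seeds of Lemma 6.3 and the deterministic case of Theorem 4.1. Epoch $k$ lasts $\mathrm{poly}(\Lambda,k)\,2^k$ rounds, so by Lemma 4.6 its regret is at most $\mathrm{poly}(\Lambda,k)$.

Let $\bar\mu_{\theta,a}$ be the expectation of $\mu_{\theta,a}$ given the final cell. Call a menu *correct* if it maximizes $\bar\mu_{\theta,a}$ for every type. Let $M_k$ be a menu optimal given $H_k$. By Lemma 6.2, the law of $M_k$ given the state is constant on cells. Therefore
$$\sum_\theta p_\theta\,\mathbb E\big[\max_a\bar\mu_{\theta,a}-\bar\mu_{\theta,M_k(\theta)}\big]=V^*-\mathrm{Val}(H_k)\le2^{-k}.$$
All cell probabilities, type probabilities and nonzero gaps in this sum are at least $2^{-\mathrm{poly}(\Lambda)}$. So for some $k^*=\mathrm{poly}(\Lambda)$, the menu $M_{k^*}$ is correct with probability at least $1-\frac1{2K}$ in every state.

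The final policy runs the first $k^*$ epochs $q=\lceil2K^2\ln T\rceil$ times, each time from scratch. This is BIC and has regret at most $\mathrm{poly}(\Lambda)\log T$. The $q$ resulting menus are independent given the state. By Hoeffding's inequality, fewer than $q/K$ of them are incorrect, except with probability $1/T$. In that case, the most frequent action for each type appears in a correct menu. So the signal formed by these $q$ menus has value at least $V^*-1/T$. In all remaining rounds, recommend a menu optimal given this signal. This is BIC and adds at most 1 to the regret. ∎
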